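# Spectrum at the Origin of a Product of Hermitian and Non-Hermitian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit $N\to\infty$ of the eigenvalues at distance of order $N^{-M/2}$ from the origin, for a product of a fixed number $M\ge2$ of independent complex $N\times N$ random matrices. Each factor is a Hermitian Wigner matrix, a matrix with i.i.d. entries, or a Gaussian elliptic matrix with fixed flatness $|\tau|<1$. In the first two cases the real and imaginary parts of the entries are assumed i.i.d., symmetric and sub-Gaussian. The limiting point process depends on the factors only through the number $h$ of Hermitian ones, and different values of $h$ give different limits. Except when $M=h=2$, we compute all its correlation functions. For $h=0$ they are those of a product of Ginibre matrices. For $h\ge1$ they define new universality classes, in which the moduli of the eigenvalues are coupled in pairs by independent exponential variables.

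## I. Introduction

Universality in random matrix theory has two levels. The macroscopic one concerns the density of eigenvalues, and the microscopic one concerns their statistics on the scale of their spacing. Ensembles which agree on the first level need not agree on the second.

A remarkable macroscopic law was found by Burda, Janik and Waclaw [1]. A product of $M\ge2$ independent Gaussian matrices, with centered entries of variance $1/N$, has the limiting density
$$\rho(z)=\frac1{M\pi}|z|^{-2+2/M},\qquad |z|\le1, \tag{1}$$
whether the factors are Hermitian, elliptic or of Ginibre type. This law has been proved for i.i.d. factors [2], and for real elliptic factors and pairs of Wigner matrices [3]. Macroscopic convergence is now known even for arbitrary polynomials in GUE matrices, and in Wigner matrices under density and moment assumptions [4].

The authors of [1] also asked for the microscopic properties of products of matrices of different types. The distinguished point is the origin, where (1) diverges. For complex Ginibre factors, Akemann and Burda [5] found there a determinantal process with a Meijer $G$-function weight, whose moduli form a set of independent variables [6]. Real and symplectic Ginibre products are solvable too [7]. Away from the origin, local universality for i.i.d. factors was proved under four matching moments [8]. The exact results at the origin use separate left and right invariance of the factors, which Hermitian and elliptic matrices lack. A GUE factor has been treated in Hermitized products, whose spectrum is real [9]. For the products of [1] with Hermitian or elliptic factors, the limit at the origin has to our knowledge remained unknown.

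In this paper we determine it. Let $\xi_{ab},\xi'_{ab}$ be i.i.d. real, symmetric, sub-Gaussian variables of variance one. We allow three types of factors.

* **(H)** Hermitian Wigner matrices, with entries $(\xi_{ab}+i\xi'_{ab})/\sqrt{2N}$ for $a<b$ and $\xi_{aa}/\sqrt N$ on the diagonal.
* **(I)** Matrices with entries $(\xi_{ab}+i\xi'_{ab})/\sqrt{2N}$ for all $a,b$.
* **(E)** Elliptic matrices $A\cos\phi+iA'\sin\phi$, where $A,A'$ are independent GUE matrices and $\tau=\cos2\phi\in(-1,1)$.

The law of $\xi$ and the value of $\tau$ may change from factor to factor, but not with $N$. An anti-Hermitian factor is $i$ times a Hermitian one, so all complex Gaussian ensembles of [1] are covered.

Let $X=X_M\cdots X_1$ be a product of independent factors, of which $h$ are of type (H). Let $\Xi_N$ be the point process of the eigenvalues $z_j$ of $N^{M/2}X$. We call the case $M=h=2$ *exceptional*.

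**Theorem 1.** *For fixed $M\ge2$ and factors of types (H), (I), (E), the process $\Xi_N$ converges in distribution, in the vague topology, to a process $\Xi_{M,h}$ whose law depends only on $M$ and $h$.*

To describe the limit, take independent variables
$$\gamma_n\sim\mathrm{Gamma}(n+1),\qquad \beta_n\sim\mathrm{Beta}(n+\tfrac12,\tfrac12),\qquad e_{mn}=e_{nm}\sim\mathrm{Exp}(1),$$
indexed by integers $m,n\ge0$, $m\ne n$. Put
$$\kappa_n^N=N\beta_n\exp\Big(-\sum_{m<N,\;m\neq n}\frac{e_{mn}}{m+n+1}\Big),\qquad \kappa_n=\lim_{N\to\infty}\kappa_n^N. \tag{2}$$
The limit exists almost surely, because $\sum_m(e_{mn}-1)/(m+n+1)$ converges. Let $(T_n)_{n\ge0}$ be the termwise product of $h$ copies of the sequence $(\kappa_n)$ and $M-h$ copies of $(\gamma_n)$, all copies being independent.

**Theorem 2.** *Outside the exceptional case, the squared moduli of the points of $\Xi_{M,h}$ have the law of the set $\{T_0,T_1,\dots\}$. The correlation functions are*
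$$\rho_k(z_1,\dots,z_k)=\frac1{\pi^k}\sum_{0\le n_1<\dots<n_k}\frac{\big|\det[z_i^{\,n_j}]\big|^2}{\prod_i|z_i|^{2n_i}}\;p_{n_1\dots n_k}(|z_1|^2,\dots,|z_k|^2), \tag{3}$$
*where $p_{n_1\dots n_k}$ is the joint density of $T_{n_1},\dots,T_{n_k}$.*

For $h=0$ the $T_n$ are independent, and the Cauchy–Binet formula turns (3) into the determinant of [5]. For $h\ge1$ they are coupled:
$$\mathrm{Cov}(\log T_m,\log T_n)=\frac h{(m+n+1)^2},\qquad m\ne n. \tag{4}$$
The Hermitian factors can be detected both at very small and at very large distances.

**Corollary 3.** *For fixed $M$, the laws of $\Xi_{M,0},\dots,\Xi_{M,M}$ are all different. Outside the exceptional case the following hold.*

*(a) As $\epsilon\to0$,*
$$\mathbb P\big(\min|z_j|\le\epsilon\big)\sim\begin{cases}\epsilon^2\,(2\log\frac1\epsilon)^{M-1}/(M-1)!&\text{if }h=0,\\[2pt] \pi^{M/2-h}\,\epsilon\,(\log\frac1\epsilon)^{h-1}/(h-1)!&\text{if }h\ge1.\end{cases}$$

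*(b) For real $\psi\in C_c^\infty(\mathbb R)$, the sum $\sum_j\psi(\log(|z_j|^{2/M}/R))$ minus its mean converges in law, as $R\to\infty$, to a centered Gaussian variable with variance*
$$\frac1M\int\psi'(a)^2\,da+\frac h{M^2}\iint\frac{\psi'(a)\psi'(b)}{4\cosh^2\frac{a-b}2}\,da\,db .$$

The proof has two parts. In Secs. II–IV we show that the limit is determined by the smallest singular values of the factors. The idea that an inverse random matrix has essentially finite rank is taken from Tao and Vu [10]. Combining tightness with convergence of traces is in the spirit of [11]. In Sec. V we replace each Hermitian factor by a solvable non-Hermitian one. There we use the theory of bi-invariant ensembles of Kieburg and Kösters [12] and the matrix model of the Bures ensemble [13].

## II. Generalities

### A. Singular values and singular vectors

"With high probability" means with probability tending to one. Constants $c,C>0$ do not depend on $N$. We write a single factor as
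$$Y=\frac1N\sum_{j=1}^Nx_j\,u_jv_j^\dagger,\qquad |x_1|\le\dots\le|x_N|,$$
where $U=(u_j)$ and $V=(v_j)$ are unitary. For a Hermitian factor we take $u_j=v_j$ and let $x_j$ carry a sign. Otherwise $x_j\ge0$. We put
$$d_j=1/x_j,\qquad D=\mathrm{diag}(d_j),\qquad O=U^\dagger V.$$

Let $\mathcal G$ be the group generated by the permutation matrices and the diagonal matrices with entries in $\{\pm1,\pm i\}$. Only four properties of the factors will matter.

* **(P1)** The law of $Y$ is invariant under conjugation by $\mathcal G$.
* **(P2)** For every $\epsilon>0$, with high probability all entries of $U$ and $V$ have modulus at most $N^{-1/2+\epsilon}$.
* **(P3)** The variables $\max_jj|d_j|$ are tight, and $(x_j)_{j\ge1}$ converges in finite-dimensional distributions.
* **(P4)** If $Y$ is non-Hermitian, then with high probability $\|Y^{-2}\|\le N^{5/3}$ and $|\mathrm{Tr}\,Y^{-1}|\le N^{2/3}$. If $Y$ is Hermitian, then $\max_L|\sum_{j>L}d_j|$ is tight, and $\sum_{j>L}d_j\to0$ in probability when first $N\to\infty$ and then $L\to\infty$.

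By (P3), $Y$ is invertible with high probability. Property (P4) is needed only for $M=2$.

**Proposition 4.** *For $M\ge2$ independent factors satisfying (P1)–(P4), the process $\Xi_N$ converges in distribution. The limit depends only on the ordered list of laws of the limiting sequences $(x_j)$, and on whether the product is exceptional. Outside the exceptional case the signs of the $x_j$ are irrelevant.*

### B. Inversion

Since $X_\mu^{-1}=NV_\mu D_\mu U_\mu^\dagger$, the numbers $1/z_j$ are the eigenvalues of
$$K=D_1G_1D_2G_2\cdots D_MG_M,\qquad G_\mu=\sqrt N\,U_\mu^\dagger V_{\mu+1}, \tag{5}$$
where $V_{M+1}=V_1$. In the exceptional case $G_2=G_1^\dagger$. In all other cases the overlap matrices $G_\mu$ will turn out to be asymptotically independent.

By (P1) we may replace $U_\mu,V_\mu$ by $\Theta_\mu U_\mu,\Theta_\mu V_\mu$, where the $\Theta_\mu$ are independent and uniform in $\mathcal G$. This does not change $D_\mu$ or $O_\mu$. We denote the average over the $\Theta_\mu$ alone by $\langle\cdot\rangle$.

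## III. Overlaps and diagrams

In this section we prove Proposition 4. We condition on the original matrices. We assume that $|d_j|\le C/j$, that (P2) holds with a sufficiently small $\epsilon$, and that the bounds in (P4) hold, with the constant $C$ in the Hermitian case. For large $C$ and $N$ this event has probability as close to one as we wish.

### A. Wick's rule

**Lemma 5.** *The average of a product of a fixed number of entries of the $G_\mu$ and $\overline{G_\mu}$ equals the sum over pairings of the products of covariances, up to an error $O(N^{-1/3})$ uniform in the indices. Up to complex conjugation, the only nonzero covariances are*
$$\big\langle (G_\mu)_{jl}\overline{(G_\mu)_{j'l'}}\big\rangle=\delta_{jj'}\delta_{ll'} \tag{6}$$
*and, when $M=2$,*
$$\big\langle (G_1)_{jl}(G_2)_{l'j'}\big\rangle=(O_1)_{jj'}(O_2)_{l'l}. \tag{7}$$

*Proof.* Write $\Theta_\mu$ in terms of independent phases $\theta_\mu(a)$ and a uniform permutation $\pi_\mu$. Then
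$$(G_\mu)_{jl}=N^{-1/2}\sum_{a=1}^N\overline{\theta_\mu(a)}\,\theta_{\mu+1}(a)\cdot N\,\overline{u^\mu_j(\pi_\mu a)}\,v^{\mu+1}_l(\pi_{\mu+1}a),$$
and each summand has modulus at most $N^{2\epsilon}$.

Expand a product of $n$ such sums. A term in which some site $a$ occurs exactly once has mean zero. Among the other terms, those in which some site occurs at least three times contribute $O(N^{-1/2+2n\epsilon})$ in total.

The remaining terms correspond to pairings, with distinct sites for distinct pairs. The images of these sites under $\pi_\mu$ are within $O(1/N)$ of independent uniform sites in total variation. So the average factorizes over the pairs, with error $O(N^{-1+2n\epsilon})$. The phases of a pair have nonzero mean only in the cases (6), (7) and their conjugates. Averaging over the permutations gives the stated values. ∎

### B. Two estimates

Let $K_L$ be the matrix (5) with all $d_j$, $j>L$, replaced by zero. In the exceptional case put $r_L=\max_\mu|\sum_{j>L}d_j^\mu|$. Otherwise put $r_L=0$.

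**Lemma 6.** *(a) $\big\langle\sum_j|z_j|^{-4}\big\rangle$ is bounded uniformly in $N$.*

*(b) For fixed $k\ge5$ and $L$, we have $\big\langle|\mathrm{Tr}\,K^k-\mathrm{Tr}\,K_L^k|^2\big\rangle\le C_k(L^{-1}+r_L)+o(1)$.*

The difficulty in (a) is that $\sum|d_j|$ is of order $\log N$. Splitting each $D_\mu$ evenly between its neighbors therefore gives no uniform bound. We split the matrix $G_1$ instead.

*Proof.* **Step 1: the diagrams.** Write $G_1=G'+G''$, where $G'$ keeps the entries $(j,l)$ with $l^{10}\ge j$ and $G''$ keeps the rest. Put $\delta=1/200$ and $\Lambda=\mathrm{diag}(j^\delta)$. Choose any diagonal square roots $D_\mu^{1/2}$. Then $D_1G_1D_2=PQ$, where
$$P=\begin{pmatrix}D_1^{1/2}\Lambda^{-1}&\;D_1G''D_2^{1/2}\Lambda\end{pmatrix},\qquad Q=\begin{pmatrix}\Lambda D_1^{1/2}G'D_2\\ \Lambda^{-1}D_2^{1/2}\end{pmatrix}.$$
Write $K^2=PQW$. The word $W$ begins with $G_2$, ends with $G_M$, and contains $2M-1$ overlap matrices. The nonzero eigenvalues of $K^2$ are those of $QWP$, so Schur's inequality gives
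$$\sum_j|z_j|^{-4}\le\|QWP\|_{\rm HS}^2 .$$

The squared norm of each of the four blocks of $QWP$ is a sum over labellings of a diagram. The diagram consists of two paths with common end points, one path being the complex conjugate of the other. Each edge carries an overlap entry. An interior vertex with label $l$ has weight $d_l$, taken from the appropriate factor.

An end point with label $j$ is either *light*, with weight $|d_j|j^{-2\delta}$, or *heavy*, with weight $|d_j|j^{2\delta}$. The label of a neighbor of a heavy end point $j$ is restricted to an interval contained in $[j^{1/10},N]$. Each path has $2M-1$ edges, plus one for each heavy end point.

For (b), write the difference as a telescoping sum of $kM$ traces. The squared modulus of each is a diagram of two cycles, all of whose vertices count as interior. Every label runs over $[1,N]$, $[1,L]$ or $(L,N]$, and at least one runs over $(L,N]$.

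In both cases, the product of the absolute weights summed over all labels is at most $N^{4\delta}(\log N)^C$, where $4\delta=1/50$. Hence the error in Lemma 5 contributes $o(1)$. It remains to estimate each of finitely many pairings.

**Step 2: two factors, not both Hermitian.** Exchanging the two factors preserves the spectrum, so we may assume that $X_2$ is non-Hermitian. In this step $D$ and $O$ refer to $X_2$. Property (P4) says that
$$\|DOD\|\le N^{-1/3},\qquad\Big|\sum_ld_lO_{ll}\Big|\le N^{-1/3}.$$
We claim that, for $m\le N^{1/10}$,
$$\sum_{l,l'}|d_ld_{l'}O_{l'l}|+\Big|\sum_{l\le m}d_lO_{ll}\Big|+\Big|\sum_{l>m}d_lO_{ll}\Big|=O(N^{-1/25}). \tag{8}$$
In the first sum, the terms with $l,l'\le N^{1/10}$ give at most $N^{1/5-1/3}$. The other terms give $O(N^{-1/20}\log N)$, by the Cauchy–Schwarz inequality and the unitarity of $O$. For the last two sums, use $|d_lO_{ll}|^2\le|d_l^2O_{ll}|\le N^{-1/3}$ for $l\le m$, and the bound on the full sum.

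Consider a pairing which contains a pair of type (7). If $l$ and $l'$ in (7) belong to different vertices, bound all other covariances by one and use the first sum in (8). If they belong to the same vertex, that vertex is interior and its label occurs in no other covariance. Sum over this label first and use the other two sums in (8). Either way the pairing contributes $O(N^{1/50-1/25}(\log N)^C)=o(1)$.

Thus only (6) survives outside the exceptional case. In the exceptional case $O_1=O_2=1$. So in all cases the surviving pairings simply identify vertices, and we sum over one label for each class of identified vertices.

**Step 3: the non-exceptional case.** Each edge is paired with an edge of the conjugate path or cycle. Every class therefore contains an end point or at least two interior vertices.

In (b), each class gives a bounded sum, and at least one gives $O(1/L)$. In (a), for each heavy end point $j$ let $l$ be the label of its neighbor on the unconjugated path. Since $l\ge j^{1/10}$,
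$$j^{-1+2\delta}\le j^{-1-\delta}\,l^{30\delta}. \tag{9}$$
Two heavy end points use different neighbors. After (9), every end point has weight at most $Cj^{-1-\delta}$, and every interior vertex has weight at most $Cl^{-0.85}$. We may now drop the restrictions on the labels, and each class gives a convergent sum.

**Step 4: the exceptional case.** An interior vertex can now form a class by itself. This happens only if its two edges are paired with each other, and we then call it a *leaf*. The two neighbors of a leaf are identified, so they are not leaves.

Sum over the leaves first, keeping the signs. Each gives $\sum d_l$ over an interval, which is bounded by (P4). For the interval $(L,N]$ it is at most $r_L$ in modulus.

The other classes are treated as in Step 3, with one change. If the neighbor of a heavy end point $j$ is a leaf, the next vertex on the path is interior and has the label $j$. We use that vertex in (9). When both end points are heavy the path has five edges, so the two vertices used are still different. ∎

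### C. Convergence of the spectrum

For fixed $L$, Lemma 5 and the method of moments show that the $L\times L$ corners of the $G_\mu$ converge to matrices of i.i.d. standard complex Gaussian variables, independent of the $x_j$. In the exceptional case they satisfy $G_2=G_1^\dagger$. Otherwise they are mutually independent. For $M=2$ this uses $(O_2)_{l'l}\to0$, which follows from $\|D_2O_2D_2\|\to0$ and (P3).

Hence $(\mathrm{Tr}\,K_L^k)_{k\ge5}$ has a limit law depending only on the data named in Proposition 4. When the $G_\mu$ are independent, they absorb the signs of the $x_j$. Letting $L\to\infty$ and using Lemma 6(b), we obtain the same conclusion for the power sums $\mathrm{Tr}\,K^k=\sum_jz_j^{-k}$, $k\ge5$.

The configurations with $\sum|z_j|^{-4}\le C$ form a vaguely compact set, on which these power sums are continuous. They also separate configurations, since they are the Taylor coefficients of the meromorphic function $\sum_jz_j^{-4}/(z_j-z)$. By Lemma 6(a), $\Xi_N$ lies in such a set with probability close to one. So $\Xi_N$ is tight, and the law of every subsequential limit is fixed by the limit law of the power sums. This proves Proposition 4.

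## IV. Wigner, i.i.d. and elliptic factors

We now verify (P1)–(P4). Property (P1) holds for all three types. Indeed, the law of $\xi+i\xi'$ is invariant under conjugation and under multiplication by $i$, and the GUE is unitarily invariant.

### A. A lower bound on the singular values

The next lemma combines two standard devices, incompressible vectors and projections of a column [14].

**Lemma 7.** *For each of the three types there is $c>0$ such that*
$$\lim_{j_0\to\infty}\liminf_{N\to\infty}\mathbb P\big(|x_j|\ge cj\text{ for all }j\ge j_0\big)=1.$$

*Proof.* Fix a unit vector $w$, and a set $S$ of $\lceil N/2\rceil$ coordinates carrying at least half of $|w|^2$. Given the entries of $Y$ in $S^c\times S^c$, the coordinates $(Yw)_a$, $a\notin S$, are independent. By symmetry and the Paley–Zygmund inequality, each exceeds $c/\sqrt N$ in modulus with probability at least $c$. Hence $\mathbb P(|Yw|\le c')\le e^{-c'N}$.

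With high probability $\|Y\|\le C$. A union bound over a net of sparse vectors then gives $\alpha,\rho>0$ for which the following holds with high probability:

$(*)$ Every unit vector with $|Yw|\le\rho$ has squared norm at least $\rho^2$ outside any set of at most $\alpha N$ coordinates.

Let $Y^{(a)}$ be $Y$ with row and column $a$ removed. Let $y_a$ be column $a$ without its diagonal entry. It has i.i.d. entries and is independent of $Y^{(a)}$. Let $\Pi_{a,j}$ project on the left singular vectors of the $j-1$ smallest singular values of $Y^{(a)}$.

Call $a$ *$j$-bad* if $N|\Pi_{a,j}y_a|^2<(j-1)/2$. By the Hanson–Wright inequality this has probability at most $2e^{-cj}$. By Markov's inequality, with probability $1-O(e^{-cj_0})$ there are at most $\alpha N$ such indices for every $j\ge j_0$.

Fix $j\ge j_0$. If $|x_j|\ge\rho N$ there is nothing to prove. Otherwise take $|x_j|/N<\eta\le\rho$ and put $F=(Y^\dagger Y+\eta^2)^{-1}$. By the min-max principle, $Y^{(a)}$ has at least $j-1$ singular values below $\eta$. Therefore
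$$\frac1{F_{aa}}=\min_{w_a=1}\big(|Yw|^2+\eta^2|w|^2\big)\ge\min_{w'}\big(|Y^{(a)}w'+y_a|^2+\eta^2|w'|^2\big)\ge\tfrac12|\Pi_{a,j}y_a|^2 .$$
On the other hand, $F\ge(2\eta^2)^{-1}\sum_{i\le j}v_iv_i^\dagger$. Sum $F_{aa}$ over the indices which are not $j$-bad, and apply $(*)$ to each $v_i$. This gives
$$\frac{\rho^2j}{2\eta^2}\le\frac{4N^2}{j-1}.$$
Letting $\eta\downarrow|x_j|/N$ finishes the proof. ∎

Thus (P3) holds as soon as $(x_j)$ converges to a sequence with $x_1\ne0$ almost surely.

### B. Hermitian matrices

For type (H), property (P2) is the delocalization of eigenvectors given by the local semicircle law [15]. By fixed-energy universality [16], the points $x_j$ converge to the sine process of density $1/\pi$. This gives (P3).

For (P4) we use the following bound from [17]. The Stieltjes transforms of the spectrum and of the semicircle law satisfy
$$\mathbb P\Big(|m_N(i\eta)-m_{sc}(i\eta)|\ge \frac s{N\eta}\Big)\le \frac Cs,\qquad \frac{R_0}N\le\eta\le1 .$$
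Since $\mathrm{Re}\,m_{sc}(i\eta)=0$, the sum $g(R)=\sum_jx_j/(x_j^2+R^2)$ satisfies $\mathbb P(|g(R)|>R^{-1/2})\le CR^{-1/2}$ for $R_0\le R\le N$. In particular, the maximum of $|g(R)|$ over dyadic $R$ in this range is tight. Now
$$\sum_{j>L}d_j-g(R)=\sum_{j>L}\frac{R^2}{x_j(x_j^2+R^2)}-\sum_{j\le L}\frac{x_j}{x_j^2+R^2}. \tag{10}$$
When $|d_j|\le C/j$, the right side is $O(R^2/L^2+L/R)$. Choosing a dyadic $R$ comparable to $L$ proves the first claim of (P4).

For the second claim take $R=L$. As $N\to\infty$, the right side of (10) converges in law to the same expression for the sine process. For that process, the ergodic theorem shows that $L^{-1}\sum_j\delta_{x_j/L}$ tends to $dx/\pi$ and that $|x_L|/L\to\pi/2$. The summands in (10) are odd functions of $x_j$, and the terms with $j>sL$ contribute $O(s^{-2})$. So the expression tends to zero as $L\to\infty$.

### C. Matrices with independent entries

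For type (I), property (P2) follows from the entrywise local law for $\left(\begin{smallmatrix}0&Y\\Y^\dagger&0\end{smallmatrix}\right)$, which holds also at the origin [18]. Any fixed number of the smallest singular values has the same joint limit law as in the Gaussian case [10, Sec. 6]. Thus the points $x_j^2$ converge to the determinantal Bessel process [19], with kernel
$$\int_0^1J_0(2\sqrt{yu})\,J_0(2\sqrt{y'u})\,du. \tag{11}$$
This gives (P3).

The law of $Y$ is unchanged when its rows are multiplied by independent signs. Hoeffding's inequality and (P2) then give $\max_{j,l}|O_{jl}|\le N^{-2/5}$ with high probability. Since
$$\|Y^{-2}\|\le N^2\|DOD\|_{\rm HS},\qquad \mathrm{Tr}\,Y^{-1}=N\sum_j d_jO_{jj},$$
property (P4) follows.

### D. Elliptic matrices

For type (E), unitary invariance makes each singular vector uniform on the sphere up to a phase. This gives (P2). The case $\tau=0$ is of type (I), so let $\tau\ne0$ and put $t=1-|\tau|$. Then $Y$ has the law of
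$$\omega\sqrt{|\tau|}\,A+\sqrt{t/N}\,\Gamma,\qquad\omega\in\{1,i\},$$
where $A$ is GUE and $\Gamma$ has independent standard complex Gaussian entries.

We show that the points $x_j^2$ again converge to the process (11), with the same scale. Condition on $A$. Let $b_l$ be the eigenvalues of $|\tau|A^2/t$, and put
$$f(u)=-u+\frac1N\sum_l\log(u+b_l).$$
By the formula for the non-central complex Wishart ensemble [20], the points $x_j^2/t$ are determinantal with kernel
$$\frac1{2\pi i}\int_0^\infty du\oint dv\;e^{N(f(u)-f(v))}\,\frac{J_0(2\sqrt{yu})\,J_0(2\sqrt{y'v})}{u-v}. \tag{12}$$
The contour encloses the points $-b_l$ but not $u$. We deform it in the manner of [20].

With high probability the $b_l$ are bounded. The function $f$ is strictly concave on $(0,\infty)$. The integral of $t/(t^2+(1-t)x^2)$ against the semicircle law equals one, so the maximum point $u_0$ of $f$ tends to $t$. On the positive axis,
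$$f(u)\le f(u_0)-c\min(|u-u_0|^2,|u-u_0|).$$

Move the contour to a large fixed-size rectangle whose right side passes through $u_0$. On that side, $\mathrm{Re}f(v)\ge f(u_0)+c(\mathrm{Im}\,v)^2$. On the other sides we can ensure $|v+b_l|\ge2(u_0+b_l)$, so that $\mathrm{Re}f(v)\ge f(u_0)+\log2$. The singularity at $u=v=u_0$ is integrable, and the new double integral is $O(N^{-1/2})$, locally uniformly in $y,y'$.

The residues at $v=u$ contribute $\int_0^{u_0}J_0(2\sqrt{yu})J_0(2\sqrt{y'u})\,du$. After rescaling the points by $t$, this converges to (11). So (P3) holds.

It remains to check (P4). The eigenvalues $\lambda_j$ of $Y$ are determinantal, with the polynomial projection kernel for the weight $\exp[-N(|z|^2-\tau\,\mathrm{Re}z^2)/(1-\tau^2)]$ [21]. Comparison with the reproducing kernel of all entire functions bounds their density by $N/(\pi(1-\tau^2))$. Hence, with high probability, there is no eigenvalue in the disk $|z|\le r=N^{-3/5}$.

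The sum of $1/\lambda_j$ over $|\lambda_j|>r$ has mean zero by symmetry. Its variance is at most the mean of the corresponding sum of $|\lambda_j|^{-2}$, which is $O(N\log N)$. This bounds $\mathrm{Tr}\,Y^{-1}$.

Finally, the Ginibre component gives $\mathbb P(\|(Y-z)^{-1}\|>sN)\le1/(ts^2)$ for every $z$ [22]. So $\mathbb E\|(Y-z)^{-1}\|\le CN$. When the disk contains no eigenvalue,
$$Y^{-2}=\frac1{2\pi i}\oint_{|z|=r}(Y-z)^{-1}\frac{dz}{z^2}.$$
The norm of the right side has mean $O(N^{8/5})$, and (P4) follows.

Proposition 4 now applies to all products in Theorem 1. Their limits do not depend on the laws of $\xi$ or on the values of $\tau$, and types (I) and (E) are interchangeable. This proves Theorem 1 in the exceptional case. In the other cases, independence of the order of the factors will follow from the exact solution.

## V. Exact solution

### A. Bi-invariant matrices

We recall some facts from [12]. Let $Y$ have a density $p$ which is invariant under separate left and right multiplication by unitary matrices. Let $t_0,\dots,t_{N-1}$ be the squared diagonal entries of the triangular factor in its QR decomposition, read from bottom to top.

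Integrate $p$, restricted to upper triangular matrices, over the entries above the diagonal. Up to normalization, the result is a function $f$ of the squared moduli of the diagonal entries. The Jacobians of the QR and Schur decompositions show that $(t_n)$ and the eigenvalues have the densities
$$f(t)\prod_nt_n^{\,n}\qquad\text{and}\qquad\frac{|\Delta(\lambda)|^2}{\pi^NN!}\,f(|\lambda_1|^2,\dots,|\lambda_N|^2), \tag{13}$$
where $\Delta$ is the Vandermonde determinant. The function $f$ is symmetric, because a Schur form exists for every ordering of the eigenvalues.

For a product of independent bi-invariant matrices, $(t_n)$ has the law of the termwise product of the independent sequences of the factors. To see this, absorb each unitary QR factor into the next matrix. For the matrix $\Gamma$, the sequence $(t_n)$ has the law of $(\gamma_n)_{n<N}$.

If $y_i$ are the squared singular values of $Y$, the Gelfand–Naimark formula gives, for $s_n\ge n$,
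$$\mathbb E\prod_nt_n^{\,s_n-n}=\Big(\prod_{n<N}n!\Big)\;\mathbb E\,\frac{\det[y_i^{\,s_n}]}{\Delta(y)\Delta(s)}. \tag{14}$$

### B. A substitute for a Hermitian factor

Let $S,S'$ be independent Haar unitary matrices, and put
$$B=\tfrac12S'(1+S).$$
This matrix is bi-invariant and has a density. Its numbers $x_j$ are $N|\cos(\theta/2)|$, where $e^{i\theta}$ runs over the eigenvalues of $S$. They converge to the moduli of the points of the sine process of density $1/\pi$, exactly as for type (H).

The number of $x_j$ below $r$ is a determinantal count with mean at most $r$. Hence $\mathbb P(x_j\le j/10)\le(j/10)^j/j!\le(e/10)^j$, and (P3) holds. Properties (P1) and (P2) follow from invariance, and (P4) follows as in Sec. IV C.

Outside the exceptional case, Proposition 4 therefore lets us replace each factor of type (H) by a copy of $B$, and each other factor by a copy of $\Gamma/\sqrt N$. By Sec. V A, the eigenvalue law of the new product does not depend on the order of its factors. This completes the proof of Theorem 1.

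To identify the limit, it suffices to consider even $N$.

**Lemma 8.** *For even $N$, the sequence $(Nt_n)_{n<N}$ of the matrix $B$ has the law of $(\kappa_n^N)_{n<N}$ in (2).*

*Proof.* We first recall the relation to the Bures ensemble [13]. By the Cayley transform, $\frac12(1+S)=(1-iH)^{-1}$, where $H$ is Hermitian with density proportional to $\det(1+H^2)^{-N}$. Given $H$, the matrix $Z=(1-iH)^{-1}\Gamma$ has density proportional to
$$\det(1+H^2)^N\exp\big[-\mathrm{Tr}\,(1+H^2)ZZ^\dagger\big].$$
The determinants cancel, and the integral over $H$ is Gaussian. So the squared singular values of $Z$, which are those of $B\Gamma$, have density proportional to
$$\Delta(y)\prod_{i<j}\frac{y_j-y_i}{y_j+y_i}\;\prod_iy_i^{-1/2}e^{-y_i}.$$

Insert this into (14). By Schur's identity the middle product equals $\mathrm{Pf}[(y_j-y_i)/(y_j+y_i)]$. De Bruijn's formula then turns the integral into the Pfaffian with entries
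$$\iint\frac{y'-y}{y'+y}\,y^{s_m-\frac12}y'^{\,s_n-\frac12}e^{-y-y'}dy\,dy'=\Gamma(s_m+\tfrac12)\Gamma(s_n+\tfrac12)\,\frac{s_n-s_m}{s_n+s_m+1}.$$
Schur's identity evaluates this Pfaffian too, and the factor $\Delta(s)$ cancels.

We divide by the moments of $(\gamma_n)$ to remove the Gaussian factor. For $B$ alone this leaves
$$\mathbb E\prod_nt_n^{\,s_n-n}=\text{const}\cdot\prod_n\frac{\Gamma(s_n+\frac12)}{\Gamma(s_n+1)}\prod_{m<n}\frac1{s_m+s_n+1}. \tag{15}$$

Put $s_n=n+q_n$. Up to constants, the factors of the first product are $\mathbb E\beta_n^{q_n}$. Those of the second are $\mathbb E\exp[-(q_m+q_n)e_{mn}/(m+n+1)]$. The overall constant is fixed by setting $q=0$. Thus the bounded sequences $(t_n)$ and $(\kappa_n^N/N)$ have the same joint moments, and hence the same law. ∎

### C. Correlation functions

Define $T_n^N$ like $T_n$, with $\kappa^N_n$ in place of $\kappa_n$. By Lemma 8, formula (13) holds for $N^{M/2}$ times the new product, with $(t_n)=(T_n^N)$. Integrating over the angles shows that the squared moduli of the eigenvalues have the law of the set $\{T^N_n\}$.

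Next, expand $\Delta$ along its first $k$ rows. Integration over the other $N-k$ angles removes the cross terms between different sets of exponents. By the symmetry of $f$, the remaining radial integrals produce the marginal densities of $(T_n^N)$. This gives (3), with $n_k<N$ and with the densities of the $T^N_n$. The same symmetry shows that the term $(n_1,\dots,n_k)$ has mass
$$k!\;\mathbb P\big(T^N_{n_1}\le r,\dots,T^N_{n_k}\le r\big) \tag{16}$$
on the polydisk $|z_i|^2\le r$.

From (2), for $q>-n-\frac12$,
$$\mathbb E(\kappa_n^N)^q=\frac{\Gamma(n+\frac12+q)}{\Gamma(n+\frac12)}\cdot\frac{2n+1+q}{2n+1}\cdot\frac{N^q\,\Gamma(N+n+1)}{\Gamma(N+n+1+q)}. \tag{17}$$
Taking $q$ negative, we see that $\mathbb P(T_n^N\le r)$ decays faster than any power of $n$, uniformly in $N>n$. Therefore the set $\{T_n^N\}$ converges in law to $\{T_n\}$. Moreover, the masses (16) are summable uniformly in $N$. So the number of points in a disk has bounded moments of all orders, and the correlation measures converge to those of the limit.

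Test against a continuous function with compact support in $(\mathbb C\setminus\{0\})^k$. Each term of (3) is then the expectation of a bounded continuous function of $T^N_{n_1},\dots,T^N_{n_k}$, so we can pass to the limit term by term. The limiting vector has a density, because each $T_n$ contains its own independent factor $\beta_n$ or $\gamma_n$. No point lies at the origin, since all $T_n>0$. This proves Theorem 2.

## VI. Small and large distances

Here we prove Corollary 3. Letting $N\to\infty$ in (17) gives
$$\mathbb E\,T_n^q=\left[\frac{\Gamma(n+\frac12+q)}{\Gamma(n+\frac12)}\,\frac{2n+1+q}{2n+1}\right]^h\left[\frac{\Gamma(n+1+q)}{n!}\right]^{M-h}. \tag{18}$$

**Small distances.** Markov's inequality with $q=-5/4$ gives $\sum_{n\ge1}\mathbb P(T_n\le\epsilon^2)=O(\epsilon^{5/2})$. For $T_0$ we use Mellin inversion,
$$\mathbb P(T_0\le\epsilon^2)=-\frac1{2\pi i}\int_{\mathrm{Re}\,q=-1/4}\mathbb E\,T_0^q\;\epsilon^{-2q}\,\frac{dq}q .$$
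The integrand decays exponentially on vertical lines, so we may shift the contour to the left. For $h\ge1$ the first singularity of (18) has leading term $2^{-h}\pi^{M/2-h}(q+\frac12)^{-h}$. For $h=0$ it has leading term $(q+1)^{-M}$. The residues give (a).

In particular, the non-exceptional limits are all different. They also have, almost surely, distinct moduli and no real points. In contrast, the spectrum of a product of two Hermitian matrices is invariant under complex conjugation, and so is almost every realization of $\Xi_{2,2}$. Hence the exceptional limit differs from the others too.

**Large distances.** Write $M^{-1}\log T_n=a_n+\zeta_n$ with $\mathbb E\zeta_n=0$. By (18),
$$a_n=\log n+O(1/n),\qquad \mathrm{Var}\,\zeta_n=\frac1{Mn}+O(n^{-2}),$$
and the cumulant of $\zeta_n$ of order $r\ge2$ is $O(n^{1-r})$. By (2), a joint cumulant of order $r$ involving exactly two indices $m,n$ is $O((m+n)^{-r})$. Joint cumulants involving three or more indices vanish.

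The sum in (b) is $\sum_n\psi(a_n-\log R+\zeta_n)$. For a large constant $C$, the indices outside $[R/C,CR]$ contribute $o(1)$ in $L^1$. For $n\ge\sqrt R$ this follows from $\mathbb E|\zeta_n|^r=O(n^{-r/2})$. For $n<\sqrt R$ it follows from $\mathbb ET_n=O((n+1)^M)$ and Markov's inequality.

Expand the remaining terms in $\zeta_n$. The quadratic part has variance $O(1/R)$, and the remainder is $O(R^{-1/2})$ in $L^1$. The linear part has cumulants $O(R^{2-r})$ for $r\ge3$, so it is asymptotically Gaussian. By (4), its variance is
$$\sum_n\frac{\psi'(a_n-\log R)^2}{Mn}+\frac h{M^2}\sum_{m\ne n}\frac{\psi'(a_m-\log R)\,\psi'(a_n-\log R)}{(m+n+1)^2}+o(1).$$
These are Riemann sums for the two integrals in (b), which completes the proof.

The same moment bounds give $T_n/n^M\to1$ almost surely. Thus, outside the exceptional case, the disk of radius $r$ contains $(1+o(1))\,r^{2/M}$ points for every $h$, in agreement with (1).

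## VII. Conclusions

For the complex ensembles considered here, the spectrum of a product at the origin does not depend on the entry distributions, on the flatness of the elliptic factors, or on the order of multiplication. It does depend on how many factors are Hermitian, which the macroscopic law (1) does not detect. Outside the exceptional case, each Hermitian factor replaces the independent gamma variables of the Ginibre ensemble by the coupled sequence (2).

The product of two Hermitian matrices, which already stood out in the simulations of [1], forms a class of its own. We have proved that its limit exists and is universal, but we have not given a closed formula for it. We have also not treated real or quaternionic factors, entry distributions without symmetry, or a flatness $\tau$ tending to $\pm1$ with $N$. For $M\ge3$, Proposition 4 reduces this last question to the behavior of the smallest singular values of a single factor.
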